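# Full vs. no information best choice game: the value of ranks and of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two buyers compete for the best of $N$ independent, identically distributed offers. One of them sees the values. The other sees only relative ranks and the decisions of his rival, and he wins a contested offer with probability $p$. We study the zero-sum game whose payoff is the difference of their probabilities of getting the best offer. For $p=0$ we construct a saddle point which uses no memory. For every $0<p\le 1/2$ we prove two results of the opposite kind. First, for every $d$, distinguishing the relative ranks up to $d+1$ instead of $d$ gives the rank observer a gain bounded away from zero as $N\to\infty$, although only offers of relative rank one can be claimed. Second, if he distinguishes a fixed finite number $d$ of ranks, then $\varepsilon$-optimal play requires at least $c\log^2(1/\varepsilon)/(\log\log(1/\varepsilon))^3$ bits of deterministically updated memory, for small $\varepsilon$ and all $N\ge1/\varepsilon$. For $d=1$ the same bound holds for the informed buyer. For $\varepsilon=1/N$ these bounds are sharp up to the factor with the iterated logarithm.

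## 1. Introduction.

The secretary problem, whose history is told by Ferguson [6], has two classical versions. In one the decision maker sees relative ranks, and in the other he sees values drawn from a known distribution. Solutions of both can be found in Gilbert and Mosteller [8]. In both, the past can be forgotten. The optimal rule looks at the clock, at whether the present object is the best so far, and at its value if this is visible.

Skarupski and Szajowski [14] placed the two decision makers in one game. We show that under random priority this game cannot be played in such a way, even asymptotically.

### 1.1. Business motivation.

A large firm which can appraise offers competes with a small customer who can only compare them. Every refusal by the firm tells the customer that an offer was below the firm's standard. If this standard only falls with time, the latest refusal makes all earlier ones irrelevant.

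With random priority the standard can also rise. The firm lowers it when the customer is about to bid. A refusal at that moment is very bad news, so the customer becomes less eager, and the firm can again be selective. The old refusal then remains informative. To use it, the customer must estimate how far the present offer is above the one refused. We ask how much of the past he needs for this.

### 1.2. Related game models.

Stopping games go back to Dynkin [5]. Random priority was studied by Szajowski [15] and, with imperfect observation, by Porosiński and Szajowski [11]. In [14] the general asymmetric problem is simplified by letting each player evaluate his reward from his own observations. For $p\le1/2$ this leads to thresholds depending only on time. Here we keep the exact winning probabilities, and hence all the information carried by refusals.

Ramsey [12] found a history-dependent best response in a secretary game where the second player does not see the object taken by the first. He also describes a later model of Skarupski and Szajowski, in which the informed player has priority and his rival learns from him. That model is the closest predecessor of our case $p=0$.

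For one decision maker, full history dependence is known in Robbins' problem (Bruss and Ferguson [2]). Gnedin [9] showed that it persists in the limit, and strategies with small memory are studied in [1]. In that problem all ranks enter the payoff. In ours only the best object counts, and the dependence is created by the competition.

For stopping games with asymmetric information, existence of the value is treated in [4] and [7]. A recent explicit solution [3] expresses the belief through two state variables. I know of no earlier result, for a best choice game, giving a strict hierarchy of ranks or a superpolynomial lower bound on the number of memory states.

The analytic tools below are classical. They are the two-constants theorem [13], local recovery of a piecewise analytic function by smoothing (compare [10]), and Prony's method of annihilating exponentials.

### 1.3. Mathematical formulation of the problem.

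Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$. We call $Z_n=-N\log X_n$ the *value* of object $n$, so **smaller values are better**. The relative rank is $Y_n=\#\{i\le n:Z_i\le Z_n\}$. An object with $Y_n=1$ is a *candidate*.

Player II sees the values. In the game of *depth* $d\in\{1,2,\dots,\infty\}$, Player I sees the *history*
$$H_n=(\min(Y_i,d+1))_{i\le n}.$$
Depth $\infty$ gives him all relative ranks. Depth $1$ gives him the indicators of candidates, on which his stopping times in [14] are based.

At each candidate the players who are still searching decide simultaneously whether to claim it. They may randomize. If both claim, Player I gets it with probability $p$. A player who gets an object leaves. His rival sees this and continues alone. Player II maximizes, and Player I minimizes,
$$\mathbf P(\text{II gets the best object})-\mathbf P(\text{I gets the best object}).$$
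The value is denoted by $v_{N,d}$. A strategy is *$\varepsilon$-optimal* if it guarantees the value up to $\varepsilon$.

A strategy *has $M$ states* if for every $n$ there is a label with the following properties. It is a function of the player's observations up to $n$, and it takes at most $M$ values. As long as nobody has claimed, his claiming probabilities after $n$ depend on those observations only through the label. The clock is free, and Player II may also use the best value so far. This covers every automaton with $M$ states, deterministic updates and randomized decisions.

Theorem 1 solves the game for $p=0$. For $0<p\le1/2$ and finite $d$, Theorem 2 separates $v_{N,d}$ from $v_{N,d+1}$, and Theorem 3 gives the memory bounds. Each statement follows the argument which proves it.

## 2. Formulation of the game

Throughout, $0\le p\le1/2$.

### 2.1. The description of the model

Write $t=n/N$ and $r=1-t$. The ranks $Y_n$ are independent and uniform on $\{1,\dots,n\}$. The ordered values $z=(z_1<\dots<z_n)$ are independent of $Y_1,\dots,Y_n$. Under their law $\pi_n$, the best value $y=z_1$ and the gaps $z_{i+1}-z_i$ are independent exponential variables with rates $t$ and $(n-i)/N$.

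A candidate of value $y$ is the best object with probability $s_n(y)=e^{-ry}$. The expectation of a reward $f$ paid at the next candidate is
$$(Kf)_n(y)=\sum_{k>n}e^{-(k-n-1)y/N}\int_0^y f_k(x)e^{-x/N}\frac{dx}N.\tag{1}$$
Put
$$A_n(y)=s_n(y)-(Ks)_n(y)=s_n(y)\Big(1-\sum_{j=1}^{N-n}\frac{e^{jy/N}-1}{j}\Big).\tag{2}$$
Let $b_n$ be the zero of $A_n$, with $b_N=\infty$, and let $\hat S_n=\{y\le b_n\}$. The numbers $b_n$ increase, and $rb_n\le1$ for $n<N$.

Let $V_n(y)$ be the optimal winning probability of a lone informed player who continues after moment $n$. By [8], $V=K\max(s,V)\ge Ks$, with equality on $\hat S_n$. Clearly $V\le1-s$. For $B=s-V$ we get
$$A_n=B_n\ge0\ \text{ and }\ V_n\le\tfrac12\ \text{ on }\hat S_n,\qquad B_n\le A_n<0\ \text{ off }\hat S_n.\tag{3}$$
Differentiation of (2) gives $(1-e^{-ry})/y\le-A_n'\le2r$ on $\hat S_n$, and so
$$0.6\,r\le-A_n'\le2\quad\text{on }\hat S_n.\tag{4}$$

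Consider the *reduced game*, which ends at the first claim. It pays $A_n(y)$ if Player II gets the object and $-B_n(y)$ if Player I does. A strategy $\sigma$ of Player I gives a claiming probability $q(h)$ to every *candidate history* $h$, that is, one which ends with a candidate.

Let $T(h,z)$ be the best payoff of Player II against $\sigma$ after the last moment of $h$, if nobody has claimed. For finite $d$ it depends on $z$ only through $z_1,\dots,z_d$. At a candidate, claiming gives him $(1-pq)A-pqB$ and passing gives $-qB+(1-q)T$. Let $U$ be the larger of these, and let
$$D=(1-pq)A+(1-p)qB-(1-q)T$$
be their difference. Claiming exactly on $\hat S_n$ always gives a nonnegative payoff. Hence $U\ge0$ and $0\le T\le V$. Moreover,
$$\begin{aligned}
&U\ge(1-2pq)A\ge(1-q)A,\quad A-(1-q)T\le D\le2A-(1-q)T&&\text{on }\hat S_n,\\
&D\le A/2<0&&\text{off }\hat S_n.
\end{aligned}\tag{5}$$
Thus best replies claim only on $\hat S_n$.

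Player I has finitely many pure strategies. The randomized stopping times of Player II which claim only on $\hat S_n$ form a convex, weak\* compact set. By the minimax theorem, the reduced game has a saddle point in which Player II claims only on $\hat S_n$.

In the original game, Player I holds his rival to the reduced payoffs by taking the next candidate when left alone. Player II secures these payoffs if he claims only on $\hat S_n$, because $V=Ks$ there. So the two games have the same value, and an $\varepsilon$-optimal strategy of the original game is $\varepsilon$-optimal in the reduced one. From now on we study the reduced game.

Let $y\le b_n$, and compare $z$ with the vector $z+x$ obtained by adding $x>0$ to every coordinate. Couple the future values as follows. Values below $y$ are common to both games. Values above $y+x$ in the shifted game correspond to values smaller by $x$ in the other game. The coupling fails when a value of the shifted game falls in $(y,y+x)$, which has probability at most $rx$. The unshifted game then receives a fresh value above $y$.

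Until a failure, the ranks and the values of new candidates agree, so Player II can copy his play. At a failure his continuation payoff is at most $1/2$ in the unshifted game, by (3), and at least $0$ in the shifted one. Therefore
$$T(h,z)-T(h,z+x)\le rx/2.$$
On $\hat S_n$ we have $D=(1+q-2pq)A-(1-q)T$. By (4), for fixed gaps, $D$ decreases in $y$ at rate at least $r/10$. In particular $\pi_n(\hat S_n\cap\{|D|\le x\})\le20x/r$. This gives (a) and (b) below, and (c) follows by telescoping the Bellman equation.

**Lemma 1.** *Fix a strategy $\sigma$ of Player I.*

*(a) The set $S^\sigma(h)=\{D>0\}$ lies in $\hat S_n$. For fixed gaps it is an interval of values $y$ starting at $0$.*

*(b) If $0\le\xi\le1$ vanishes off $\hat S_n$, then $\int\xi|D|\,d\pi_n\ge\frac r{80}\big(\int\xi\,d\pi_n\big)^2$.*

*(c) The loss of a strategy of Player II, compared with a best reply, is the expected sum of $|D|$ over those decisions made during the play which disagree with the sign of $D$.*

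### 2.2. Equilibrium states when the informed player has priority.

Let $p=0$. We define probabilities $q_n$ and thresholds $\bar b_n$ backwards, from $q_N=1$ and $\bar b_N=\infty$. The numbers $q_k$ with $k>n$ determine $T_n=(KU)_n$, which is a function of $y$ alone. For $q\in[0,1]$ let $b(q)$ be the root in $[0,b_n]$ of
$$(1+q)A_n=(1-q)T_n.$$
By the strict monotonicity of $D$, this root is unique and continuous in $q$. Also $b(1)=b_n$. The function
$$G_n(x)=\int_x^\infty(B_n+T_n)(y)\,e^{-ty}\,dy$$
is strictly decreasing on $[0,b_n]$.

Take $q_n=1$ if $G_n(b_n)\ge0$. Otherwise take $q_n=0$ if $G_n(b(0))\le0$. In the remaining case let $q_n$ solve $G_n(b(q_n))=0$. Put $\bar b_n=b(q_n)$. These thresholds are a best reply to $(q_n)$.

We check that $\bar b_n\le\bar b_{n+1}$. By (1), the ratio $(Kf)_n/s_n$ is nonincreasing in $n$ whenever $f\ge0$.

If $q_n=0$ and $y<\bar b_n$, then
$$A_{n+1}/s_{n+1}\ge A_n/s_n>T_n/s_n\ge T_{n+1}/s_{n+1}.$$
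Hence $y<\bar b_{n+1}$.

If $q_n>0$, then $G_n(\bar b_n)\ge0$. The integrand of $G_n$ equals $e^{-y}(1-(V_n-T_n)/s_n)$, and $V-T=K(\max(s,V)-U)$. Hence $G_{n+1}\ge G_n$. The inequality $\bar b_{n+1}<\bar b_n$ would now give $G_{n+1}(\bar b_{n+1})>0$. This forces $q_{n+1}=1$ and $\bar b_{n+1}=b_{n+1}\ge\bar b_n$, a contradiction.

Since the thresholds are monotone, Player II has refused everything up to and including a candidate at $n$ exactly when $y>\bar b_n$. Only on this event does a claim of Player I matter. Whatever the ranks were, passing instead of claiming changes the payoff by $tG_n(\bar b_n)$. By backward induction, $(q_n)$ is a best reply.

**Theorem 1.** *Let $p=0$. For all $N$ and all $d\le\infty$, the following rules form a saddle point while both players are searching. Player I claims a candidate at $n$ with probability $q_n$. Player II claims it when $Z_n\le\bar b_n$. In particular, $v_{N,d}$ does not depend on $d$, and one state suffices for each player.*

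### 2.3. Equilibrium states under random priority.

Until the end of Section 4 we fix $0<p\le1/2$ and $d<\infty$, and $N$ is large. The letters $c,C$ denote positive constants which depend only on $p,d$ and may change from line to line.

Fix a saddle point $(\sigma^*,\tau^*)$. The symbols $q,T,U,D,S$ without superscripts refer to $\sigma^*$. A history is *reachable* if $q<1$ at all its candidates before its last moment. By Lemma 1, at a reachable candidate history $h$ the strategy $\tau^*$ claims exactly on $S(h)$, up to a null set. For such $h$, of length $n$, let
$$\mu_h(dz)=\mathbf P(z\in dz,\ \tau^*\text{ makes no claim before }n\mid H_n=h).$$
Then $\mu_h\le\pi_n$. The previous candidate has value $z_2$. If it came at moment $m$, then $\mu_h=\pi_n$ on $\{z_2>b_m\}$.

Let $W_n(\nu)\ge0$ be the value of the game which starts after moment $n$, when $z$ is drawn from the finite measure $\nu$ and shown only to Player II. It is $1$-Lipschitz in total variation. If Player II claims on $S\subset\hat S_n$, the two actions of Player I are worth
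$$\operatorname{Stop}(S)=(1-2p)\int_SA\,d\mu_h-\int_{S^c}B\,d\mu_h,\qquad \operatorname{Go}(S)=\int_SA\,d\mu_h+W_n(\mu_h|_{S^c}).$$
Let $G(h)$ be $\operatorname{Go}-\operatorname{Stop}$ at $S(h)$, and let $g(h)$ be this difference at $\hat S_n$. Put
$$\ell(h)=\int_{\hat S_n\setminus S(h)}A\,d\mu_h.$$

The saddle point restricts to a saddle point of the game which begins at $h$. If $q>0$, no continuation is better for Player I than claiming, so $G\ge0$. If $q<1$, the continuation of $\tau^*$ is a best reply and earns at least $W_n$, so $G\le0$.

Player II could also use $\hat S_n$. Therefore $\operatorname{Stop}(S(h))\ge\min(\operatorname{Stop}(\hat S_n),\operatorname{Go}(\hat S_n))$, which says that $(2-2p)\ell\le g^-$.

Finally, (4) and (5) show that $D>0$ for $y<b_n-2(1-q)/r$. Hence
$$|G-g|\le2\pi_n(\hat S_n\setminus S(h))\le4(1-q)/r.\tag{6}$$
If $g<0$, this gives $1-q\ge r|g|/4$ when $q>0$. The same inequality is trivial when $q=0$.

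**Lemma 2.** *At a reachable candidate history with $n<N$, $q>0$ implies $G\ge0$ and $q<1$ implies $G\le0$. Player II claims whenever $y<b_n-2(1-q)/r$. If $g<0$, then $\ell\le|g|$ and $1-q\ge r|g|/4$.*

**The opening of the game.** Put $\theta=p/(1+p)\le1/3$ and let $t\le\theta$. At a candidate which Player I surely claims, Player II gets at most $\max(s,V)-s+(1-2p)A^+$. Apply $K$ and add $B$. The result is $A+(1-2p)KA^+$.

Suppose Player I postpones his claim from $h$ to the next candidate. Whatever set $S\subset\hat S_n$ Player II uses at $h$, the payoff changes by at most
$$2p\int_SA\,d\mu_h+\int_{S^c}\big(A+(1-2p)KA^+\big)d\mu_h\le\int\big(A+(1-2p)KA^+\big)d\pi_n.\tag{7}$$
Here we used $A\ge0$ on $\hat S_n$ and $\mu_h=\pi_n$ off $\hat S_n$. The same expression bounds $G(h)$ and $g(h)$ from above.

For $u=k/N$, (2) gives
$$\int A_k^+d\pi_k\le u\int_0^\infty(1-(1-u)y)^+e^{-y}dy\le u\,\alpha(u),\qquad\alpha(u)=u+(1-u)^2/e\le1.$$
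The next candidate comes at $k$ with probability $n/(k(k-1))$. So (7) is at most
$$t\Big(1-\sum_{k>n}\frac{1-(1-2p)\alpha(k/N)}{k-1}\Big)\le t\Big(1+\log t+(1-2p)\int_t^1\frac{\alpha(u)}udu+O\Big(\frac{\log N}N\Big)\Big).$$
Put $x=1-3t\in[0,1)$ and $\Lambda=-\log t-1=\log3-1-\log(1-x)$. We have $(1-2p)(1-t)\le x$. The integral is at most $(1-t)(1+(\Lambda+t)/e)$. The power series of the logarithm shows that $-(1-x/e)\log(1-x)\ge x$. Hence the last bracket, without its error term, is at most
$$-\Lambda(1-x/e)+x+xt/e\le-(\log3-1)(1-1/e)+\frac1{12e}<-0.03.$$
Thus (7) is at most $-t/40$. By Lemma 2 and induction, $q=0$ at every history with $t\le\theta$.

Now fix $\theta_0<\theta$. Let a claim made by moment $\theta_0N$ be postponed repeatedly, until the first candidate after $\theta N$. Against $\tau^*$ this gains at least
$$\sum_{\theta_0N<k\le\theta N}\frac1k\cdot\frac{k}{40N}\ge c.$$
So an $\varepsilon$-optimal strategy makes such an early claim with probability at most $C\varepsilon$.

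To compare early and late thresholds, put $e_j=1-\sum_{1\le i<j}1/i$ and
$$J(u)=\sum_{j\ge1}\frac{u^j}{j\,j!},\qquad E(u)=e^u\int_0^ue^{-v}(1-J(v))\,dv=\sum_{j\ge1}e_j\frac{u^j}{j!},\qquad Q(u)=\int_0^u\frac{E(v)}vdv.$$
The series for $E$ follows from $E'-E=1-J$. Note that $e_1=1$, $e_2=0$, and $e_j\le-1/2$ for $j\ge3$.

For bounded $y$, Riemann sums give $A_n/s_n=1-J(ry)+O(1/N)$. They also show that the candidates after moment $uN\ge n$ contribute $Q((1-u)y)+O(1/N)$ to $(KA)_n/s_n$. For $r$ bounded below, $b_n=b/r+O(1/N)$, where $J(b)=1$. Since $J(3/4)<0.92$, we have $b>3/4$.

On $(0,1]$ we have $Q(u)\le u$ and
$$(J+Q)'(u)\ge2+\frac u2-u\sum_{j\ge5}\frac1{(j-1)!}>2.$$
So $J+Q=1$ has a root $\beta\in(1/4,1/2)$. Put $y^*=\beta/(1-\theta)=(1+p)\beta<3/4$.

We know that $U\ge A$ up to moment $\theta N$, and $U\ge(1-2p)A$ afterwards. For $t\le\theta$ and $y\le3/4$ it follows that
$$D/s_n\le1-(J+Q)(ry)+2p\,Q((1-\theta)y)+O(1/N).$$
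At $r=1$ and $y=y^*$ the main term is strictly less than $-2(y^*-\beta)+2p\beta=0$. By continuity, there are $y_1\in(1/4,y^*)$ and $\theta_0\in(0,\theta)$ such that $D<0$ at $y=y_1$ whenever $t\le\theta_0$. By Lemma 1, Player II then passes all larger values too.

Choose $y_2\in(y_1,y^*)$. Then $A_n>(KA)_n$ at $n=\lfloor\theta N\rfloor$ and $y=y_2$. By (1) and (2), this inequality persists for larger $n$ and smaller $y$. All later candidates stay in this region, and the payoff at any of them is at most $A$. Hence $T\le KA<A$, and $D>0$ there.

**Lemma 3.** *There are constants $0<\theta_0<\theta$ and $1/4<y_1<y_2<y^*$ with the following properties.*

*(a) For $t\le\theta$ we have $q=0$ and $g\le-t/40$.*

*(b) An $\varepsilon$-optimal strategy of Player I calls for a claim by moment $\theta_0N$ with probability at most $C\varepsilon$.*

*(c) At reachable histories, $\tau^*$ passes all values above $y_1$ when $t\le\theta_0$. It claims all values below $y_2$ when $n\ge\lfloor\theta N\rfloor$.*

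Since $b-\beta>1/4$, we also have $y_1<b_n-1/4$ for $n\ge\lfloor\theta N\rfloor$.

**The middle of the game.** The function $g$ depends on the history through one linear functional:
$$g(h)=2pF(h)+R_n,\qquad F(h)=\int A_n^+d\mu_h,\qquad R_n=\int_{y>b_n}B_n\,d\pi_n+W_n(\pi_n|_{y>b_n}).$$
We compare it with
$$g_n(x)=2p\int_{z_2>x}A_n^+\,d\pi_n+R_n.$$
Always $g(h)\ge g_n(b_n)$. Since $R_n\ge-e^{-tb_n}$,
$$g_n(b_n)\ge e^{-tb_n}\Big(\frac{2pt}re^{-b}E(b)-1\Big)+O(1/N).$$
Fix $\theta_1\in(\theta,1)$ such that this is at least $c$ at $n=\lfloor\theta_1N\rfloor$. We shall use no later moments. For $\lfloor\theta_0N\rfloor\le n\le\theta_1N$ the density of $(z_1,z_2)$ is bounded below on bounded sets, so
$$g_n(x)-g_n(x')\ge c(x'-x),\qquad 1/4\le x\le x'\le b_n.\tag{8}$$

Call a moment *quiet* if $Y_n>d$. Let $h*k$ be the history $h$ followed by quiet moments and a candidate at $k$. If $h$ has length at least $\lfloor\theta_0N\rfloor$, then $\mathbf P(h*k\mid h)\ge c/N$.

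Let $\chi_h$ be the probability that $\tau^*$ makes no claim along $h$, given $h$ and the $d$ best values at its end. Then
$$F(h*k)=\int A_k^+(z_1)\,\chi_h(z_2,\dots,z_{d+1})\,d\pi_k.\tag{9}$$
Up to $O(1/N)$ in total variation, $(z_1,\dots,z_{d+1})$ has density $t^{d+1}e^{-tz_{d+1}}$, where $t=k/N$. So (9) changes by $O(1/N)$ when $k$ grows by one.

The same holds for $R_n$. Indeed, the public event $Y_{n+1}\le d$ has probability $O(1/N)$. Given its complement, the $d$ best values are unchanged and have their law under $\pi_{n+1}$. Also $b_{n+1}-b_n=O(1/N)$. Consequently
$$g(h*k)\text{ and }g_k(x)\text{ change by }O(1/N)\text{ per step in }k.\tag{10}$$
In particular, for $x\le b_k$, a moment at which either of them is nonpositive lies at least $cN$ steps before $\theta_1N$.

Let $h$ be a reachable candidate history with $q<1$. Suppose $g\le-\eta$ at every next candidate which comes within $\eta N$ steps. By Lemma 2 and (5), $U\ge c\eta A$ at those candidates. Hence $T(h,z)\ge c_\eta$ for $1/2\le y\le b_n$. By (4) and (5), Player II passes when $y>b_n-c_\eta(1-q)$.

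If $g\le-\eta$ is known only for the histories $h*k$, the same conclusion holds on $\{z_{d+1}\le b_n+1\}$. On this set the probability of a quiet stretch is bounded below. Integrating $A$ over the part where $z_2>b_n$, on which $\mu_h=\pi_n$, gives $\ell(h)\ge c_\eta(1-q)^2$.

**Lemma 4.** *Fix $\eta>0$. Let $h$ be a reachable candidate history with $q<1$ and $\lfloor\theta N\rfloor\le n\le(\theta_1-\eta)N$.*

*(a) If $g(h*k)\le-\eta$ for $n<k\le n+\eta N$, then $1-q\le C_\eta\sqrt{\ell(h)}$.*

*(b) If $g\le-\eta$ at every next candidate within $\eta N$ steps, then Player II passes at $h$ whenever $y>b_n-c_\eta(1-q)$.*

## 3. What the refusals reveal

### 3.1. Shift of the threshold for player II.

Let $h_0$ be any history of length $\lfloor\theta_0N\rfloor$. As $k$ runs from $\lfloor\theta N\rfloor$ to $\lfloor\theta_1N\rfloor$, the number $g(h_0*k)$ passes from below $-\theta/50$ to above zero.

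For a small $\delta>0$, call $h_1=h_0*n_1$ *critical* if $n_1$ is in this range and $-2\delta\le g(h_1)\le-\delta$. By (10), each $h_0$ is followed by a critical history with probability at least $c\delta$. No critical history extends another. Until $\delta$ is fixed below, the constants do not depend on it.

Fix a critical history. By Lemma 3(c), $g_{n_1}(y_1)\le g(h_1)<0$. By (8) and (10), there is a constant $\eta>0$ such that
$$g_n(y_2)\le-\eta\qquad\text{for }n_1\le n\le n_1+3\eta N\le\theta_1N.$$
Lemma 3(c) also gives $g(h)\le g_n(y_2)$ at every later reachable candidate. By Lemma 2 and induction, all extensions of $h_1$ up to moment $n_1+3\eta N$ are reachable. At their candidates after $n_1$ we have $1-q\ge c$.

By Lemma 4(b), there is a constant $\kappa\in(0,1/16)$ such that Player II passes all values above $b_n-4\kappa$ at the candidates with $n_1<n\le n_1+\eta N$.

At $h_1$ itself, Lemmas 2 and 4(a) give $c\delta\le1-q\le C\sqrt\delta$. Fix $\delta$ so small that Player II claims all values up to $b_{n_1}-\kappa$ there. Then choose a constant $\omega\in(0,\eta)$ such that $n_2=n_1+\lfloor\omega N\rfloor$ satisfies $b_{n_2}\le b_{n_1}+\kappa$. Put
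$$\mathcal I=(b_{n_1}-3\kappa,\ b_{n_1}-\kappa).$$
This interval lies above $1/2$ and above $y_1$. Applying Lemma 4(b) also at $h_1$, we obtain the following.

**Lemma 5.** *Along every extension of a critical history, $\tau^*$ claims all values up to $\sup\mathcal I$ at moment $n_1$. At every other moment up to $n_2$ it passes all values above $\inf\mathcal I$. At all candidates in $[n_1,n_2]$ we have $1-q\ge c$, and $\tau^*$ passes when $y>b_n-c$.*

### 3.2. Recovering the belief from later play.

Let $h,h'$ be extensions of length $n_2$ of the same critical history. Put
$$\lambda_h(y)=\mathbf P(\tau^*\text{ makes no claim up to }n_2\mid H_{n_2}=h,\ z_1=y),\qquad\Delta=\lambda_h-\lambda_{h'}.$$
Then $|\Delta|\le1$, and $\Delta$ is supported in $[0,b_{n_2}]$.

Let $w$ be the random string of truncated ranks after $n_2$, up to and including the next candidate. Let $k$ be the moment of this candidate. The law of $w$ does not depend on $h$. Define
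$$\rho(h,h')=\mathbf E\Big[\pi_k\big((S(hw)\,\triangle\,S(h'w))\cap\{y>b_{n_2}\}\big);\ k\le\theta_1N\Big].\tag{11}$$
This measures how differently Player II behaves after $h$ and after $h'$. We show in three steps that it controls $\Delta$.

*Step 1: indifference of Player I.* Fix $n\in[n_2,n_2+\eta N]$, and a string $u$ without candidates which leads from $n_2$ to $n$. Write
$$h_k=hu*k,\quad h'_k=h'u*k,\quad S=S(h_k),\quad S'=S(h'_k),\quad x_k=\pi_k((S\triangle S')\cap\{y>b_{n_2}\}).$$
We have $g(h_k)\le-\eta$ for $k\le n_1+3\eta N$, and $g(h_k)>0$ at $k=\lfloor\theta_1N\rfloor$.

Let $0<\delta_1<\eta/3$. By (10), there is a window of at least $c\delta_1N$ consecutive moments $k>n_1+3\eta N$ on which $-3\delta_1\le g(h_k)\le-\delta_1$. In this window $b_k\ge b_{n_2}+2\gamma$ for a constant $\gamma>0$, and $g_k(b_{n_2})\le g(h_k)<0$.

Let $\tilde h$ be $h_k$ or $h'_k$. With constants independent of $\delta_1$, we claim that
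$$\ell(\tilde h)\le c\quad\text{implies}\quad1-q(\tilde h)\le C\sqrt{\ell(\tilde h)}.\tag{12}$$
We may assume $q(\tilde h)<1$. Consider the event that $\tau^*$ makes no claim up to $k$ and $Z_k\le b_k-\gamma$. Given $\tilde h$, it has probability at most $C\ell(\tilde h)$.

Conditioning on $\tilde h*k'$ multiplies this probability by at most $C$. Indeed, the extension has probability at most $b_k/N$ on the event and at least $c/N$ overall. So (8) and (10) give
$$g(\tilde h*k')\le g_{k'}(b_k-\gamma)+C\ell(\tilde h)\le-c\gamma+C(k'-k)/N+C\ell(\tilde h).$$
Now Lemma 4(a) yields (12).

Since $\ell(h_k)\le3\delta_1$, we get $0<1-q(h_k)\le C\sqrt{\delta_1}$. For small $\delta_1$, Lemma 2 and (6) give
$$G(h_k)=0,\qquad S\supset\{y\le b_{n_2}+\gamma\},\qquad\delta_1/2\le\pi_k(\hat S_k\setminus S)\le C\sqrt{\delta_1}.$$
Fix the gaps. If the threshold of $S'$ is below $b_{n_2}$, then $S\triangle S'$ contains all values in $(b_{n_2},b_{n_2}+\gamma)$. Since $y$ is independent of the gaps, $\pi_k(S\triangle S')\le Cx_k$.

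Suppose $\pi_k(S\triangle S')\le\delta_1/4$. Then $0<\pi_k(\hat S_k\setminus S')\le C\sqrt{\delta_1}$. By (6) and (12), $0<1-q(h'_k)\le C\delta_1^{1/4}$. Fix $\delta_1$ small enough. Then also $G(h'_k)=0$ and $S'\supset\{y\le b_{n_2}\}$.

Both beliefs therefore equal $\pi_k$ on the sets where Player II passes. The first indifference equation reads
$$2pF(h_k)+\int_{S^c}(B_k-2pA_k^+)\,d\pi_k+W_k(\pi_k|_{S^c})=0.$$
The second is the same, with $h'_k$ and $S'$. Subtracting them gives
$$|F(h_k)-F(h'_k)|\le Cx_k.\tag{13}$$
If $\pi_k(S\triangle S')>\delta_1/4$, this inequality is trivial. So it holds throughout the window.

*Step 2: analytic continuation.* We use the following fact. Let $\Omega$ be a disc, let $\mathcal K\subset\Omega$ be compact, and let $l>0$. There are $C$ and $\vartheta\in(0,1)$ such that
$$\sup_{\mathcal K}|\Phi|\le C\Big(\int_\Gamma|\Phi|\Big)^\vartheta\tag{14}$$
for every holomorphic $\Phi$ with $|\Phi|\le1$ on $\Omega$, and every real segment $\Gamma\subset\mathcal K$ of length at least $l$.

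Indeed, the two-constants theorem [13] bounds $\sup_{\mathcal K}|\Phi|$ by a positive power of $\sup_\Gamma|\Phi|$. Finitely many subsegments suffice for uniformity in $\Gamma$. The bound on $\Phi'$ gives $\sup_\Gamma|\Phi|\le C(\int_\Gamma|\Phi|)^{1/2}$.

By (9), $F(h_k)-F(h'_k)=\Phi(k/N)+O(1/N)$ for all $n<k\le\theta_1N$, where
$$\Phi(t)=t^{d+1}\int_{z_1<\dots<z_d}(\chi_{hu}-\chi_{h'u})(z)\,e^{-tz_d}\int_0^{z_1}e^{-(1-t)x}\big(1-J((1-t)x)\big)\,dx\,dz.$$
The integrand vanishes for $z_1>b_{n_2}$. So $\Phi$ is holomorphic for $\operatorname{Re}t>0$, with uniform bounds on compact sets. By (13) and (14),
$$|F(h_{n+1})-F(h'_{n+1})|\le C\Big(\frac1N+\frac1N\sum_{n<k\le\theta_1N}x_k\Big)^\vartheta.$$

Average over $u$, and put $\zeta=\rho(h,h')+1/N$. Since $\mathbf P(w=u*k)\ge c\,\mathbf P(u)/N$, Jensen's inequality bounds the average of the right side by $C\zeta^\vartheta$. The average of $F(h_{n+1})-F(h'_{n+1})$ is
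$$\int A^+_{n+1}(z_1)\Delta(z_2)\,d\pi_{n+1}=\frac{t^2}r\Psi(r)+O(1/N),\qquad\Psi(r)=\int\Delta(y)e^{-y}E(ry)\,dy.$$
This holds for every $n\in[n_2,n_2+\eta N]$. Thus $|\Psi|\le C\zeta^\vartheta$ on a segment of fixed length.

The function $\Psi$ is entire and uniformly bounded on $|r|<2$. By (14), the same estimate holds on the unit circle, with a smaller $\vartheta$. Since $|e_j|\ge1/2$ for $j\ne2$, Cauchy's inequalities give
$$|\Delta_j|\le Cj!\,\zeta^\vartheta\quad(j\ne0,2),\qquad\text{where }\Delta_j=\int\Delta(y)y^je^{-y}dy.\tag{15}$$

*Step 3: localization.* Let $\phi_m(x)=\sqrt{m/\pi}\,e^{-mx^2}$. Fix a constant $\bar y\ge b_{\lfloor\theta_1N\rfloor}+1$. For $x\in\mathcal I$ expand $e^y\phi_m(y-x)=\sum a_jy^j$. Then $(\Delta*\phi_m)(x)=\sum a_j\Delta_j$.

We have $|\Delta_j|\le\bar y^j$, and Cauchy's inequalities give $|a_j|\le e^{Cm}(2\bar y)^{-j}$. So the terms with $j>C'm$ contribute at most $e^{-m}$, for a suitable constant $C'$. Since $x>1/2$, the terms $j=0,2$ contribute at most $Cm^3e^{-m/4}$. By (15), the remaining terms contribute at most $m^{Cm}\zeta^\vartheta$.

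**Lemma 6.** *There is a constant $C_0$ such that, for all sufficiently large $m$, the inequality $\rho(h,h')+1/N\le m^{-C_0m}$ implies $|\Delta*\phi_m|\le e^{-cm}$ on $\mathcal I$.*

### 3.3. Beliefs after a run of candidates.

Let $h$ continue a critical history with candidates at $k_1<\dots<k_j$ in $(n_1,n_2]$, all other moments up to $n_2$ being quiet. We call $h$ a *run*, and we assume $j\ge d-1$.

Consider the values which are among the $d$ best at some moment of $[n_1,n_2]$. Given $h$, their order is known, and their joint density is proportional to the exponential of a linear form. So their minimum $y$ and their gaps are independent exponential variables.

The rate of a gap is $1/N$ times the number of observations known to be at least as large as its upper end. This number is $k-d$ if the upper end leaves the $d$ best at moment $k$. It is $n_2-l$ if the upper end has rank $l+1\le d$ at moment $n_2$. Thus $Z_{n_1}=y+\Sigma$, where $\Sigma$ is a sum of $j$ independent exponential variables with rates
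$$(k_i-d)/N\quad(d\le i\le j),\qquad(n_2-l)/N\quad(1\le l<d).\tag{16}$$

Let $\psi_h(x)$ be the probability that $\tau^*$ passes the value $x$ at $n_1$, averaged over the gaps above it. This function is nondecreasing. It equals $0$ up to $\sup\mathcal I$ and $1$ above $b_{n_1}$. By Lemma 5, for $y\in\mathcal I$ only the decision at $n_1$ can be a claim. Hence
$$\lambda_h(y)=\mathbf E\,\psi_h(y+\Sigma),\qquad y\in\mathcal I.\tag{17}$$

**One additional rank.** Let $d\ge2$ and $j=d-1$. Let $h'$ differ from $h$ only by one observation of relative rank $d$, at a moment $k\in(k_j,n_2]$. This observation pushes $Z_{n_1}$ out of the $d$ best. By the same description of the gaps, $\psi_{h'}=\psi_h$, and $\Sigma$ gains an independent exponential term $\Sigma'$ of rate $(k-d)/N$. Therefore
$$\lambda_{h'}(y)-\lambda_h(y)\ge\mathbf P(y+\Sigma\le\sup\mathcal I)\,\mathbf P(\Sigma'>1).$$
This is at least $c$ on the left three quarters of $\mathcal I$. For a large fixed $m$, the conclusion of Lemma 6 then fails at the midpoint of $\mathcal I$. So its hypothesis fails too.

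**Lemma 7.** *For such a pair $h,h'$ and large $N$, we have $\rho(h,h')\ge c$.*

**The moments of the candidates.** Let $d<j\le cN$. Divide $(n_1,n_2]$ into $2j+1$ nearly equal blocks. Let $\mathcal H_j$ be the set of runs with $k_i$ in block $2i$ for every $i$. The rates (16), which we now call $\alpha_1,\dots,\alpha_j$, are distinct and lie in $[c,1]$. The density of $\Sigma$ is
$$f(x)=\sum_i\alpha_ie^{-\alpha_ix}\prod_{l\ne i}\frac{\alpha_l}{\alpha_l-\alpha_i},\qquad x>0.$$
Up to sign, this expression is $\prod\alpha_i$ times a divided difference of $\alpha\mapsto e^{-\alpha x}$. So its modulus is at most $e^{2|x|}$ for all real $x$.

By (17), $\lambda_h$ agrees on $\mathcal I$ with the exponential sum
$$\tilde\lambda_h(y)=\int\psi_h(x)f(x-y)\,dx=\sum_ia_ie^{\alpha_iy}.$$
Here $|a_i|\ge c^j$, because $\psi_h\ge0$ and $\psi_h=1$ above $b_{n_1}$. Also $|\tilde\lambda_h(y)|\le2e^{2|y|}$ on the real line.

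Let $h,h'\in\mathcal H_j$ satisfy the hypothesis of Lemma 6. The Gaussian tails outside $\mathcal I$ are exponentially small. Hence
$$\Theta=(\tilde\lambda_h-\tilde\lambda_{h'})*\phi_m$$
has modulus at most $e^{-cm}$ on the middle half of $\mathcal I$. It is again an exponential sum, since convolution multiplies $e^{\alpha y}$ by $e^{\alpha^2/(4m)}\ge1$.

Suppose $k_i\ne k'_i$ for some $i\ge d$, and put $\alpha=(k_i-d)/N$. One of the other rates in $\Theta$ is at distance $|k_i-k'_i|/N$ from $\alpha$. All the remaining ones are at distance at least $c/j$.

Put $\iota=\kappa/(2j)$. For each rate $\alpha'\ne\alpha$, apply the operator
$$\Theta\mapsto\Theta(\cdot+\iota)-e^{\iota\alpha'}\Theta.$$
It removes the term with rate $\alpha'$. It multiplies the coefficient of $e^{\alpha y}$ by at least $\iota|\alpha-\alpha'|$ in modulus, and it multiplies the supremum by at most $4$. There are fewer than $2j$ such operators, so all the shifts fit in the middle half of $\mathcal I$. Only the term with rate $\alpha$ survives, and we get
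$$c^j(c/j^2)^{2j}\,|k_i-k'_i|/N\le4^{2j}e^{-cm}.$$

**Lemma 8.** *If $h,h'\in\mathcal H_j$, $m$ is large and $\rho(h,h')+1/N\le m^{-C_0m}$, then*
$$|k_i-k'_i|\le Nj^{Cj}e^{-cm}\qquad\text{for all }d\le i\le j.$$

## 4. Value of the ranks and of memory

### 4.1. Value of the game.

Let $\sigma$ be an $\varepsilon$-optimal strategy of Player I, with $\varepsilon$ small. Against $\sigma$, the strategy $\tau^*$ is within $\varepsilon$ of a best reply. Let $\Pi(h)$ be the probability that $\sigma$ passes all candidates before the last moment of $h$. By Lemma 1(c),
$$\sum_h\mathbf P(h)\Pi(h)\operatorname{loss}(h)\le\varepsilon,\qquad\operatorname{loss}(h)=\int_{S^\sigma(h)\triangle S(h)}|D^\sigma|\,d\mu_h,$$
where the sum is over reachable candidate histories.

By Lemma 3(b), the sum of $\mathbf P(h_1)\Pi(h_1)$ over critical histories is at least $c$. So some critical $h_1$ with $\Pi(h_1)>0$ satisfies
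$$\sum_{h\text{ beginning with }h_1}\mathbf P(h\mid h_1)\frac{\Pi(h)}{\Pi(h_1)}\operatorname{loss}(h)\le C\varepsilon.\tag{18}$$

Call a candidate history ending in $[n_1,n_2]$ *bad* if $q^\sigma>1-\kappa'$ there, where $\kappa'$ is a small constant. At a bad history $D^\sigma\ge A-\kappa'$ on $\hat S_n$. By Lemma 5, $\tau^*$ passes a strip of fixed width below $b_n$. Integrating over the part of this strip where $z_2>b_n$ gives $\operatorname{loss}\ge c$.

Consider the extensions $h$ of length $n_2$ with at most $j$ candidates after $n_1$. Apply (18) to their first bad prefixes. It shows that the extensions with a bad prefix have conditional probability at most $C^{j+1}\varepsilon$. For the other extensions, $\Pi(hw)/\Pi(h_1)\ge(\kappa')^{j+1}$.

Define $\rho^\sigma(h)$ by (11), with $S^\sigma(hw)$ in place of $S(h'w)$. On $\{y>b_{n_2}\}$ we have $\mu_{hw}=\pi_k$. So Lemma 1(b) gives $\rho^\sigma(h)^2\le C\,\mathbf E\operatorname{loss}(hw)$. By (18) and the Cauchy–Schwarz inequality, over the same extensions,
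$$\sum_h\mathbf P(h\mid h_1)\,\rho^\sigma(h)\le C^{j+1}\sqrt\varepsilon.\tag{19}$$
If $\sigma$ continues in the same way after $h$ and after $h'$, then $S^\sigma(hw)=S^\sigma(h'w)$ for all $w$. In that case
$$\rho(h,h')\le\rho^\sigma(h)+\rho^\sigma(h').\tag{20}$$

Now let $d\ge2$, and let $\sigma$ be optimal at depth $d-1$. It is $\varepsilon$-optimal at depth $d$, with $\varepsilon=v_{N,d-1}-v_{N,d}$. Suppose this number is small enough for (19) to apply.

The strategy $\sigma$ cannot distinguish the two histories of Lemma 7. By (20), they satisfy $\rho^\sigma(h)+\rho^\sigma(h')\ge c$. Sum this over all $k_1<\dots<k_{d-1}<k$ in $(n_1,n_2]$. There are at least $cN^d$ such choices. Each $h$ occurs at most $N$ times and has conditional probability at least $cN^{1-d}$. Each $h'$ occurs once and has conditional probability at least $cN^{-d}$. So (19) gives $c\le C\sqrt\varepsilon$. We have proved the following.

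**Theorem 2.** *For every $0<p\le1/2$ and every integer $d\ge1$,*
$$\liminf_{N\to\infty}\,(v_{N,d}-v_{N,d+1})>0.$$
*Consequently, in the game with all relative ranks, strategies of Player I which do not distinguish the ranks beyond a fixed bound cannot be asymptotically optimal.*

### 4.2. Memory of the players.

Let $\varepsilon$ be small, $N\ge1/\varepsilon$ and $L=\log(1/\varepsilon)$. Take
$$m=\lfloor c_1L/\log L\rfloor,\qquad j=\lfloor c_2m/\log m\rfloor.$$
Choose $c_1$ so small that $m^{-C_0m}\ge\varepsilon^{1/4}$. Choose $c_2$ so small that the bound of Lemma 8 is at most $Ne^{-c_3m}$, for a constant $c_3>0$.

**Player I.** Let $\sigma$ be $\varepsilon$-optimal with $M$ states. Each run in $\mathcal H_j$ has conditional probability at least $cN^{-j}\ge j^{-Cj}/|\mathcal H_j|$. By (19), at least half of these runs satisfy
$$\rho^\sigma(h)\le j^{Cj}\sqrt\varepsilon\le\varepsilon^{1/3}.$$
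If two of them have the same label at moment $n_2$, then (20) gives $\rho(h,h')+1/N\le\varepsilon^{1/4}$. By Lemma 8, those which share one label form a fraction of $\mathcal H_j$ not larger than
$$\big(Cj(e^{-c_3m}+1/N)\big)^{j-d+1}\le e^{-cmj}.$$
Hence $M\ge\frac12e^{cmj}$, and $mj\ge cL^2/(\log L)^3$.

**Player II, for $d=1$.** Let $\tau$ be $\varepsilon$-optimal with $M$ states. Its loss against $\sigma^*$, in the sense of Lemma 1(c), is at most $\varepsilon$. So its conditional loss given some critical history is at most $C\varepsilon$.

For $h\in\mathcal H_j$, consider the event that $y\in[\bar y,\bar y+\frac12]$ and $\Sigma\le\frac12$. The law of $y$ restricted to this event has density at least $j^{-Cj}$ on that interval.

On this event $D\le-c$ at every candidate up to $n_2$. For the candidates from $n_1$ on, this follows from (2) and (5). For the earlier ones we have $q=0$ and $A<0$. Also $T\ge c$ there, because Player II can wait for a value below $1/4$ between $\theta_0N$ and $\theta N$. So any claim by $\tau$ up to $n_2$ costs at least $c$. By Lemma 5, $\sigma^*$ passes all these candidates with probability at least $c^{j+1}$.

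Suppose $\tau$ has label $i$ and best value $y$ at moment $n_2$. Let $\xi_{y,i}(k,x)$ be its probability of claiming a next candidate which comes at $k$ with value $x$. Put
$$\operatorname{err}(h,y,i)=\frac1N\sum_{n_2<k\le\theta_1N}\int_0^{b_k}\big|\xi_{y,i}(k,x)-\mathbf 1_{S(h*k)}(x)\big|\,dx.$$
The next candidate has density at least $c/N$ on this range. By Lemma 1(b), the loss at it is at least $c\operatorname{err}^2$. Whether or not $\tau$ claims earlier, we conclude that
$$\int_{\bar y}^{\bar y+1/2}\frac1{|\mathcal H_j|}\sum_{h\in\mathcal H_j}\min_i\operatorname{err}(h,y,i)^2\,dy\le j^{Cj}\varepsilon.$$
So for some $y$, at least half of the runs have a label $i$ with $\operatorname{err}(h,y,i)\le\varepsilon^{1/3}$. Moreover,
$$\rho(h,h')\le C\big(\operatorname{err}(h,y,i)+\operatorname{err}(h',y,i)\big).$$
The counting used for Player I now applies without change.

**The upper bound.** The number of moments with $Y_n\le d$ is a sum of independent indicators, with mean at most $d(1+\log N)$. By Chernoff's inequality, it exceeds $C\log N$ with probability at most $1/(2N)$. Player I can store these moments with their ranks and follow $\sigma^*$ until the list is longer than $C\log N$. This needs $\exp(C\log^2N)$ states and loses at most $1/N$.

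For $d=1$, replace $\tau^*$ by its conditional claiming probability given $H_n$, $Z_n$ and no earlier claim. By induction, this preserves the joint law of the history, the best value and the event of no claim. So it preserves all payoffs, and Player II can use the same list.

**Theorem 3.** *Let $0<p\le1/2$ and let $d$ be finite. There are $c,C,\varepsilon_0>0$ such that the following statements hold for Player I and, if $d=1$, also for Player II.*

*(a) If $\varepsilon<\varepsilon_0$ and $N\ge1/\varepsilon$, then every $\varepsilon$-optimal strategy with $M$ states satisfies*
$$\log M\ge c\,\frac{\log^2(1/\varepsilon)}{(\log\log(1/\varepsilon))^3}.$$

*(b) For large $N$ there is a $1/N$-optimal strategy with $\log M\le C\log^2N$.*

*Thus in these cases $1/N$-optimal play takes $(\log N)^{2-o(1)}$ bits of memory.*

## 5. Numerical example.

We illustrate Theorem 1 for $N=3$ and $p=0$, in the original scale $x=X_n$.

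At moment $2$ we have $A=B=2x-1$ and $T=1-x$. So $q_2=1$, and Player II claims a candidate when $x>1/2$.

At moment $1$, for $x\ge1/2$, we have $A=\frac52x^2-x-\frac12$ and $T=2x(1-x)$. The indifference equation $G_1=0$ becomes $2x^3+(1-x)^3=3/4$. Its root in $(1/2,1)$ is the threshold of Player II, and $q_1=(T-A)/(T+A)$ at this root. The rounded results are as follows.

| Threshold of Player II at $n=1$ | Threshold of a lone player | $q_1$ | Value |
|:---:|:---:|:---:|:---:|
| $0.714$ | $0.690$ | $0.747$ | $0.492$ |

Already here Player I randomizes, and Player II departs from the rule he would use alone. Neither of them needs memory.

## 6. Conclusion

When the informed player has priority, the game has a solution as simple as those of the two classical problems. For every $0<p\le1/2$ and a long horizon this is no longer true. Relative ranks of every order are then valuable to the uninformed player.

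If he sees only finitely many ranks, he must keep almost as many bits as are needed to list all the candidates, in order to play within $1/N$ of the value. In particular, he cannot reduce the past to a fixed number of counters, recent moments, or real statistics stored with precision polynomial in $N$. When the uninformed player sees only the candidates, the informed player faces the same requirement.

For $p>0$, the proofs do not give memory bounds at depth $\infty$, or for the informed player at depth $d\ge2$. They do not cover $p>1/2$. The exact size of the gaps in Theorem 2 and the correct power of the iterated logarithm in Theorem 3 also remain open.
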